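\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\lin}{lin}

\begin{document}

\title{Monotone extensions in curved dual systems:\\
the exact range of the Debrunner--Flor, Minty\\ and Kirszbraun theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the classical extension theorems for monotone sets and
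nonexpansive maps survive if the quadratic form that defines monotonicity
varies from point to point. The ambient space is a pseudo-Riemannian
manifold, and a set is monotone if no two of its points are joined by a
timelike geodesic. We prove that monotone sets extend to monotone graphs if
and only if the curvature tensor is nonnegative on totally null planes. The
equivalence holds locally for every smooth metric. It holds globally in
geodesically convex spaces that have a proper Minty map and one coercive
monotone graph. We also characterize the closed target sets, containing such
a graph, inside which the extension can be carried out. As applications, the
Debrunner--Flor theorem holds for a variable modulus of monotonicity exactly
when the modulus is subharmonic on every plane, and we find the exact
condition on $L$ for local Kirszbraun extension under a bound
$\|Du(s)\|\le L(s,u(s))$.
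\end{abstract}

\section{Introduction}

Let $(X,Y,\langle\cdot,\cdot\rangle)$ be a dual system with coupling
$c(x,y)=\langle x,y\rangle$. For $G\subset X\times Y$, let $G^+$ be the set
of all $z$ such that $c(z-w)\ge0$ for every $w\in G$. Voisei \cite{Vo} treats
monotone extension as the question whether
\[
G^+\cap S\neq\emptyset
\]
for a given target $S$. He obtains criteria for compact targets that are
either convex and dissipative, or graphs of maps. His results, like those of
Minty \cite{Mi}, Debrunner--Flor \cite{DF} and Browder \cite{Bro}, rest on
the identity
\begin{equation}\label{id}
c\Big(\sum_i\lambda_iz_i\Big)=\sum_i\lambda_ic(z_i)
-\sum_{i<j}\lambda_i\lambda_jc(z_i-z_j),\qquad \sum_i\lambda_i=1 .
\end{equation}
The usual proof of Kirszbraun's theorem \cite{Ki} uses it too.

This identity is lost when the coefficients of the problem vary. Consider the
constraints
\begin{equation}\label{two}
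\langle DT(x)\xi,\xi\rangle\ge\mu(x)|\xi|^2
\qquad\text{and}\qquad
\|Du(s)\|\le L(s,u(s)).
\end{equation}
The first is monotonicity with a variable modulus, and the second is a
variable Lipschitz bound. Each says that a field $g$ of nondegenerate
quadratic forms is nonnegative along a graph. Such a field is a
pseudo-Riemannian metric, and the energy of the geodesic from $w$ to $z$ takes
the place of $c(z-w)$. We ask for which metrics $g$, and inside which targets
$S$, monotone sets can be extended.

The extension theorems we know of concern special metrics. Scalar-valued
problems correspond to Lorentzian metrics and are solved by envelopes.
Nonexpansive maps between Riemannian manifolds correspond to product metrics.
These were treated by Valentine \cite{Va} in constant curvature, and by Lang
and Schroeder \cite{LS} under curvature bounds, even for nonsmooth spaces; see
also \cite{AKP}. An infinitesimal version on the hyperbolic plane appears in
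\cite{DGK}, and the flat theorem is used in \cite{Tr} to study causality in
higher signature. Extensions that remain in a convex cylinder or in a tube are
studied in \cite{BW,Ci}. For general metrics there is a comparison theory
\cite{AH,AB} under the bound
$R(x,y,y,x)\ge\kappa\,(g(x,x)g(y,y)-g(x,y)^2)$ on all planes. That bound is
not conformally invariant, whereas the constraints (\ref{two}) depend only on
the conformal class of $g$.

This paper answers both questions. For the metric, the necessary and
sufficient condition is
\begin{equation}\tag{N}\label{N}
R(x,y,y,x)\ge0\quad\text{whenever}\quad g(x,x)=g(x,y)=g(y,y)=0 .
\end{equation}
Theorem \ref{main} shows that (\ref{N}) is equivalent to the global Minty
theorem and to the global Debrunner--Flor theorem. It assumes geodesic
convexity, a proper substitute for the Minty map $(x,y)\mapsto x+y$, and one
coercive monotone graph. Theorem \ref{local} gives the local equivalence with
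none of these assumptions. When (\ref{N}) fails, extension already fails for
three points. For the target, the condition is convexity along null geodesics
(Theorem \ref{target}). Theorems \ref{modulus} and \ref{lip} make the answer
explicit for the two constraints in (\ref{two}). Corollary \ref{flat} shows
that only conformally flat metrics allow both monotone and dissipative
extension.

Condition (\ref{N}) gives information only on null cones, and we cannot
replace (\ref{id}) by a comparison inequality. Instead we add one point at a
time to a monotone graph. We delete the part of the graph that is not related
to the new point, and fill the hole with null geodesics. In Euclidean space
this is Brehm's construction \cite{Bre}; see also \cite{AT}. The main work is
to show that the new set is monotone. We use a Riccati equation, as in
\cite{AH,AB}, and a differential inequality of a kind familiar from optimal
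transport \cite[Chapter 12]{Vi}. (For the metrics of Kim and McCann \cite{KM},
the Ma--Trudinger--Wang condition is the restriction of (\ref{N}) to a
subfamily of planes.) This inequality has no maximum principle on long
geodesics. We overcome that by a connectedness argument along the graph.
Except in Corollary \ref{dual}, all spaces are smooth and finite dimensional.

\section{Preliminaries}

Throughout, $(Z,g)$ is a $C^\infty$ pseudo-Riemannian manifold with $p\ge2$
positive and $q\ge1$ negative directions, and $|\cdot|$ is an auxiliary
Riemannian norm. We write $R(x,y,y,x)=g(R(x,y)y,x)$, with the sign that makes
this positive on the round sphere. For vector fields $x,y$ that are constant
in a chart with Christoffel symbols $\Gamma$,
\begin{equation}\label{curv}
\begin{aligned}
R(x,y,y,x)={}&\partial_x\partial_y\,g(x,y)-\tfrac12\partial_x^2\,g(y,y)
-\tfrac12\partial_y^2\,g(x,x)\\
&+g(\Gamma(x,y),\Gamma(x,y))-g(\Gamma(x,x),\Gamma(y,y)).
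\end{aligned}
\end{equation}
A subspace is \emph{totally null} if $g$ vanishes identically on it. The
difference between $R$ and the Weyl tensor is a Kulkarni--Nomizu product with
$g$, so it vanishes on totally null planes. Hence (\ref{N}) is conformally
invariant. It holds trivially when $q=1$.

We call $Z$ \emph{convex} if, for every $w\in Z$, the map $\exp_w$ is a
diffeomorphism from an open star-shaped subset of $T_wZ$ onto $Z$. Its inverse
$\log_wz$ is then smooth in $(w,z)$, and any two points $a,b$ are joined by a
unique geodesic segment $[a,b]$; see \cite[Chapters 3 and 5]{ON}. We write
$(a,b)=[a,b]\setminus\{a,b\}$. For $a\ne b$, the maximal geodesic containing
$[a,b]$ is called its \emph{line}. Small coordinate balls in any
pseudo-Riemannian manifold are convex \cite{Wh}.

In a convex $Z$, the \emph{coupling} is Synge's world function
\[
c(w,z)=c_w(z):=\tfrac12\,g(\log_wz,\log_wz),
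\]
which is smooth and symmetric. We use the following terms.
\begin{itemize}
\item $G^+:=\{z\in Z\mid\forall w\in G,\ c(w,z)\ge0\}$, and $w^+:=\{w\}^+$.
\item $G$ is \emph{monotone} if $G\subset G^+$.
\item The segment $[a,b]$ is \emph{null} if $c(a,b)=0$. In that case $c$
vanishes on every pair of points of its line.
\item $S$ is \emph{null convex} if it contains every null segment whose
endpoints are in $S$.
\end{itemize}

By the Gauss lemma,
\begin{equation}\label{gauss}
\nabla c_w(z)=-\log_zw,\qquad g(\nabla c_w,\nabla c_w)=2c_w ,
\end{equation}
and the integral curves of $\nabla c_w$ are $\tau\mapsto\exp_w(e^\tau\xi)$.
The operator $B_w:=\nabla\nabla c_w-I$ is self-adjoint and vanishes at $w$.
Differentiating (\ref{gauss}) once gives $B_w\nabla c_w=0$. Differentiating
again gives, along $\sigma(t)=\exp_w(t\xi)$, the Riccati equation
\begin{equation}\label{ric}
(tB_w)'=-B_w^2-t^2R(\cdot,\dot\sigma)\dot\sigma .
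\end{equation}
Integrating it, we find that uniformly for $w,z$ in a compact set
\begin{equation}\label{taylor}
B_w(z)=-\tfrac13R(\cdot,v)v+O(|v|^3),\qquad v=\nabla c_w(z).
\end{equation}
If $\gamma$ is a null geodesic, $f=c_w\circ\gamma$ and
$v=\nabla c_w\circ\gamma$, then
\begin{equation}\label{fff}
2f=g(v,v),\qquad f'=g(v,\dot\gamma),\qquad f''=g(B_w\dot\gamma,\dot\gamma).
\end{equation}

\begin{definition}
A \emph{curved dual system} $(Z,g,\pi)$ consists of a convex $(Z,g)$ and a
smooth submersion $\pi:Z\to\R^p$, the \emph{Minty map}, such that $g$ is
negative definite on $\ker d\pi$, and $c(w,z)<0$ whenever $w\neq z$ and
$\pi w=\pi z$. The system is \emph{proper} if the restriction of $\pi$ to
$w^+$ is a proper map for every $w\in Z$.

A \emph{graph} is a set $M=m(\R^p)$, where $m$ is a continuous right inverse
of $\pi$. It is \emph{weakly spacelike} if $m$ is locally Lipschitz and
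$g(\dot z,\dot z)\ge0$ almost everywhere along every Lipschitz curve in $M$.
It is \emph{coercive at} $w$ if $\pi(M\setminus w^+)$ is bounded, and
\emph{coercive} if this holds for every $w\in Z$.
\end{definition}

We shall use three elementary properties.
\begin{itemize}
\item Graphs are closed, and $\pi$ is injective on monotone sets. Thus a
monotone graph is maximal monotone.
\item A monotone graph is weakly spacelike. Indeed, locally
$|\xi|\le C|d\pi(\xi)|$ on the cone $g(\xi,\xi)\ge0$. For nearby $z,z'\in M$
this applies to $\xi=\log_zz'$, and $\pi z'-\pi z=d\pi(\xi)+O(|\xi|^2)$. So
$m$ is locally Lipschitz. The sign of $g(\dot z,\dot z)$ follows from
$c(z(\tau),z(\tau+\epsilon))\ge0$.
\item In a proper system, a monotone set $M$ with $\pi(M)=\R^p$ is a graph.
Indeed, let $z,z_k\in M$ and $\pi z_k\to\pi z$. Then $(z_k)$ is relatively
compact. Each cluster point lies in $z^+$ and in the fibre of $z$, so it
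equals $z$.
\end{itemize}

\section{The classical results as flat and product cases}\label{classical}

We recall two known theorems, in the generality needed for comparison. Neither
is used in our proofs.

\begin{theorem}[Debrunner--Flor \cite{DF}]\label{DF}
Let $K\subset\R^n$ be non-empty, compact and convex, let
$G\subset K\times\R^n$ be monotone, and let $\varphi:K\to\R^n$ be continuous.
Then $G^+\cap\Graph\varphi\neq\emptyset$.
\end{theorem}

\begin{theorem}[Lang--Schroeder \cite{LS}]\label{LS}
Let $P_1,P_2$ be Hadamard manifolds whose sectional curvatures satisfy
$\sec_{P_1}\ge\kappa\ge\sec_{P_2}$ for a constant $\kappa$. Every
nonexpansive map from a subset of $P_1$ into $P_2$ has a nonexpansive
extension to $P_1$.
\end{theorem}

In Theorem \ref{DF} the space is $Z=\R^n\times\R^n$, with $g=2\,dx\cdot dy$
and $\pi(x,y)=x+y$. The coupling is $\langle x-x',y-y'\rangle$. Minty's
theorem says that the maximal monotone sets are exactly the monotone graphs in
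our sense.

In Theorem \ref{LS} the space is $Z=P_1\times P_2$, with $g=g_1-g_2$, and
$\pi$ is the projection onto $P_1\cong\R^p$. Here $2c=d_1^2-d_2^2$, so the
monotone sets are the partially defined nonexpansive maps. The system is
proper, and constant maps have coercive graphs. A totally null plane has a
basis $(e_1,f_1),(e_2,f_2)$ with both pairs orthonormal. On this basis $R$
equals $\sec_{P_1}(e_1,e_2)-\sec_{P_2}(f_1,f_2)$. So for products with
$p,q\ge2$, condition (\ref{N}) is the curvature hypothesis of Theorem
\ref{LS}.

\section{Null segments and monotone polars}

In this section $Z$ is convex.

\begin{lemma}\label{cone}
Assume \emph{(\ref{N})}. Let $w,z\in Z$, $v=\nabla c_w(z)$ and $x\in T_zZ$.
If $\lin\{v,x\}$ is totally null, then $g(B_wx,x)\le0$.
\end{lemma}

\begin{proof}
Since $B_w(w)=0$ and $B_wv=0$, we may assume that $v$ and $x$ are
independent. Let $\sigma:[0,1]\to Z$ be the null geodesic from $w$ to $z$.
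Identify the tangent spaces along $\sigma$ by parallel transport, so that
$\dot\sigma=v$. The operators $B(t)=B_w(\sigma(t))$ and
$\mathcal R(t)=R(\cdot,v)v$ are self-adjoint and annihilate $v$. They
therefore act on $E=v^\perp/\R v$, where $g$ is nondegenerate, and
(\ref{ric}) holds on $E$. By (\ref{N}), $g(\mathcal Ry,y)\ge0$ for every null
$y\in E$.

Fix a Euclidean product $(\cdot,\cdot)$ on $E$. For $y\ne0$ define
$y^\sharp\in E$ by $g(y^\sharp,\cdot)=(y,\cdot)/(y,y)$. The operator $W=B/t$
is continuous on $[0,1]$. Solve
\[
y'=\tfrac12\big(Wy-g(Wy,y)\,y^\sharp\big),\qquad y(1)=x+\R v .
\]
The right side is smooth in $y\neq0$ and is $O(|y|)$. So the solution exists
on $[0,1]$ and never vanishes. Since $g(y^\sharp,y)=1$, we have $g(y',y)=0$,
and $y(t)$ stays null. For $h=g(tBy,y)=t^2g(Wy,y)$, equation (\ref{ric})
gives
\[
h'=-g(By,By)-t^2g(\mathcal Ry,y)+g(By,By)-g(Wy,y^\sharp)\,h
\le-g(Wy,y^\sharp)\,h .
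\]
The coefficient of $h$ is bounded and $h(0)=0$. Hence $h(1)\le0$.
\end{proof}

\begin{lemma}\label{error}
Assume \emph{(\ref{N})} and let $Q\subset Z$ be compact. There is $C$ such
that, for all $w,z\in Q$ and $y\in T_zZ$, with $v=\nabla c_w(z)$,
\begin{equation}\label{err}
g(B_wy,y)\le C\big(|y|^2|g(v,v)|+|v||y||g(v,y)|+|v|^2|g(y,y)|\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $v\neq0$. Replace $y$ by its component orthogonal to $v$ in the
auxiliary metric. This does not change the left side, and it multiplies the
right side by at most $3$. So we may take $v=re_1$ and $y=e_2$, with
$e_1,e_2$ orthonormal in that metric.

For linearly independent $e_1,e_2\in T_zZ$, and for real $r$ such that
$w=\exp_z(-re_1)$ is defined, put
\[
F(z,r,e_1,e_2)=r^{-2}g(B_w(z)e_2,e_2),\qquad
\Theta=\big(g(e_1,e_1),g(e_1,e_2),g(e_2,e_2)\big).
\]
By (\ref{taylor}), $F$ extends smoothly to $r=0$. By Lemma \ref{cone},
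$F\le0$ where $\Theta=0$. The map $\Theta$ is a submersion, because $e_1,e_2$
are independent and $g$ is nondegenerate. Hence $F\le C|\Theta|$ on every
compact set of parameters. The parameters with $w,z\in Q$ and $e_1,e_2$
orthonormal form such a set.
\end{proof}

Take $y=\dot\gamma$ in (\ref{err}), where $\gamma$ is a compact null
geodesic. By (\ref{fff}), the function $f=c_w\circ\gamma$ satisfies
\begin{equation}\label{ode}
f''\le C(|f|+|f'|),
\end{equation}
with $C$ locally uniform in $w$. In a flat system $f$ is affine, and so $w^+$
is null convex. Inequality (\ref{ode}) alone does not give this, as
$f(t)=-\sin t$ shows. The next result is our substitute.

\begin{proposition}\label{prop}
Assume \emph{(\ref{N})}. Let $[a,b]$ be a null segment with $a\neq b$, and
let $E\subset\{a,b\}^+$ be connected and disjoint from $(a,b)$. If $E$ meets
$[a,b]^+$, then $E\subset[a,b]^+$.
\end{proposition}

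\begin{proof}
The set $[a,b]^+$ is closed. It therefore suffices to show that each
$w_0\in[a,b]^+\setminus(a,b)$ has a neighbourhood $U$ such that
\begin{equation}\label{open}
U\cap\{a,b\}^+\subset[a,b]^+ .
\end{equation}
Let $\gamma:[0,1]\to Z$ be the geodesic from $a$ to $b$, and put
$f_w=c_w\circ\gamma$.

\medskip\noindent\emph{Case 1: $f=f_{w_0}$ is not identically zero.}
We know that $f\ge0$. Suppose that $f(t_0)=f'(t_0)=0$. By (\ref{ode}), the
function $k=f+\max(f',0)$ satisfies $k'\le(C+1)k$ almost everywhere. So $f=0$
for $t\ge t_0$. Reversing time gives $f\equiv0$, a contradiction. Thus $f>0$
on $(0,1)$, and $f'\neq0$ at an endpoint where $f$ vanishes. A function that
is $C^1$-close to $f$ and nonnegative at both endpoints is therefore
nonnegative. This proves (\ref{open}).

\medskip\noindent\emph{Case 2: $f_{w_0}\equiv0$ and $w_0$ is not on the line
of $[a,b]$.} Put $V(t)=-\log_{w_0}\gamma(t)$. For $u\in T_{w_0}Z$ and
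$w=\exp_{w_0}(\epsilon u)$, we have $f_w/\epsilon\to l_u:=g(u,V)$ in
$C^2[0,1]$ as $\epsilon\downarrow0$. Applying (\ref{ode}) for $u$ and for
$-u$ gives $|l_u''|\le C(|l_u|+|l_u'|)$. So $l_u\equiv0$ whenever $u$ is
$g$-orthogonal to $V(0)$ and $V'(0)$. Hence the curve $V$ lies in a plane
through the origin.

For $t_1\neq t_2$, the vectors $V(t_1)$ and $V(t_2)$ are independent, since
otherwise $w_0$ would lie on the line. Write
$V(t)=\alpha(t)V(0)+\beta(t)V(1)$. Then $\alpha$ has no zero in $[0,1)$ and
$\beta$ has no zero in $(0,1]$. As $\alpha(0)=\beta(1)=1$, we obtain
$\alpha+\beta>0$ on $[0,1]$.

The functions $c_a,c_b$ vanish at $w_0$, where they have the independent
gradients $V(0),V(1)$. Let $U$ be a coordinate cube centred at $w_0$ whose
first two coordinates are $c_a,c_b$. The set $U_+=U\cap\{c_a>0,\ c_b>0\}$ is
connected, and it is dense in $U\cap\{a,b\}^+$. Its subset $U_+\cap[a,b]^+$ is
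relatively closed, and it is open by Case 1. It is also non-empty: if
$l_u(0)=l_u(1)=1$, then $l_u=\alpha+\beta>0$, so it contains
$\exp_{w_0}(\epsilon u)$ for small $\epsilon>0$. Hence $U_+\subset[a,b]^+$,
and (\ref{open}) follows by density.

\medskip\noindent\emph{Case 3: $w_0$ is on the line of $[a,b]$.} Since
$w_0\notin(a,b)$, there is a null geodesic $\gamma:[0,1]\to Z$ that starts at
$w_0$ and contains $[a,b]$. We now use this $\gamma$ to define $f=f_w$ and
$v=\nabla c_w\circ\gamma$. We claim that there is $C_0$ such that, for every
$\epsilon>0$ and all $w$ close enough to $w_0$,
\begin{equation}\label{sharp}
f''\le C_0|tf'-f|+\epsilon(|f|+|f'|)\qquad\text{on }[0,1].
\end{equation}

Note that $v\to t\dot\gamma$ uniformly as $w\to w_0$. Taking $y=\dot\gamma$
in (\ref{err}) gives
\[
f''\le C_1(|f|+|v||f'|)\le C_1|tf'-f|+C_1(t+|v|)|f'| .
\]
This proves (\ref{sharp}) on an interval $[0,\delta]$, with $\delta$
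depending on $\epsilon$. On $[\delta,1]$ take $y=\dot\gamma-v/t$, which tends
to $0$ uniformly as $w\to w_0$. We have $f''=g(B_wy,y)$ and
\[
g(v,v)=2f,\qquad g(v,y)=f'-2f/t,\qquad g(y,y)=-2(tf'-f)/t^2 .
\]
The first two terms in (\ref{err}) are $o(1)(|f|+|f'|)$. Once $|y|\le1$, the
third is at most $2C(1+\max|\dot\gamma|)^2|tf'-f|$. This constant does not
depend on $\delta$, so the claim is proved.

Let $2\lambda=C_0+1$. Choose $\chi$ with $\chi(0)=1$ and
$\chi''=-2\lambda e^{\lambda t^2}$, and with $\chi'(0)$ so large that
$\chi>0$ on $[0,1]$. Then $t\chi'-\chi=-e^{\lambda t^2}$. Fix $\epsilon>0$ so
small that
\[
-\chi''>C_0|t\chi'-\chi|+\epsilon(|\chi|+|\chi'|)\qquad\text{on }[0,1].
\]
Let $w\in\{a,b\}^+$ satisfy (\ref{sharp}), and suppose that $f$ is negative
somewhere on the parameter interval of $[a,b]$. Then $f/\chi$ has a negative
minimum $-\theta$ at an interior point of that interval. At this point
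$f=-\theta\chi$, $f'=-\theta\chi'$ and $f''\ge-\theta\chi''$, which
contradicts (\ref{sharp}).
\end{proof}

\begin{lemma}\label{fail}
If \emph{(\ref{N})} fails at $z_0$, then every neighbourhood of $z_0$
contains a point $w$ and a null segment $[a,b]\ni z_0$ such that $c(w,a)>0$,
$c(w,b)>0$ and $c(w,z_0)<0$.
\end{lemma}

\begin{proof}
Let $x,v$ span a totally null plane at $z_0$ with $R(x,v,v,x)<0$. Put
$\gamma(t)=\exp_{z_0}(tx)$, $w_0=\exp_{z_0}(-\epsilon v)$ and
$f=c_{w_0}\circ\gamma$. By (\ref{taylor}) and (\ref{fff}), for small
$\epsilon>0$ we have $f(0)=f'(0)=0$ and $f''(0)>0$. Take
$a=\gamma(-\delta)$ and $b=\gamma(\delta)$ with $\delta$ small. Since
$\nabla c_{z_0}(w_0)\ne0$, there are points $w$ arbitrarily close to $w_0$
with $c(w,z_0)<0$.
\end{proof}

The last lemma of this section needs no curvature assumption. Let
$M=m(\R^p)$ be a weakly spacelike graph in a curved dual system, and let
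$w\in Z$. A \emph{$w$-trajectory} is a curve $z(\tau)=m(s(\tau))$, where $s$
solves the locally Lipschitz equation $\dot s=d\pi(\nabla c_w(m(s)))$. With
$v=\nabla c_w(z)$, we have $\dot z-v\in\ker d\pi$ almost everywhere. By
(\ref{gauss}),
\begin{equation}\label{flow}
\frac{d}{d\tau}c_w(z)-c_w(z)
=\tfrac12g(\dot z,\dot z)-\tfrac12g(\dot z-v,\dot z-v)\ge0 .
\end{equation}
Thus $e^{-\tau}c_w(z(\tau))$ is nondecreasing. If it is constant on an
interval containing $0$, then $\dot z=v$ there, and so
\begin{equation}\label{radial}
\log_wz(\tau)=e^\tau\log_wz(0).
\end{equation}

\begin{lemma}\label{graphs}
Let $M$ be a weakly spacelike graph in a curved dual system.

\smallskip\emph{(i)} Let $[a,b]$ be a null segment with $b\in M$. If
$c_a\ge0$ at all points of $M$ in some neighbourhood of $[a,b]$, then
$[a,b]\subset M$. In particular, monotone graphs are null convex.

\smallskip\emph{(ii)} If $w\notin M$ and $M$ is coercive at $w$, then
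$M\cap w^+$ is connected.
\end{lemma}

\begin{proof}
(i) Follow the $a$-trajectory backwards from $b$. By (\ref{flow}), $c_a\le0$
along it. While it stays in the given neighbourhood we have $c_a=0$, so by
(\ref{radial}) it runs along $[a,b]$. Hence it never leaves $[a,b]$, exists
for all $\tau\le0$, and covers $[a,b]\setminus\{a\}$. Finally $a\in M$
because $M$ is closed.

(ii) Follow the $w$-trajectory forwards from a point of $M\cap w^+$. By
(\ref{flow}) it stays in $w^+$. Suppose that it stays in a compact set. Then
it exists for all $\tau\ge0$, and $e^{-\tau}c_w$ is nonnegative,
nondecreasing, and tends to $0$. So this function vanishes, and
(\ref{radial}) makes $\log_wz(\tau)$ unbounded, a contradiction. Every point
of $M\cap w^+$ is therefore joined within $M\cap w^+$ to $m(\{|s|>r\})$. For
large $r$ this set lies in $w^+$, and it is connected because $p\ge2$.
\end{proof}

\section{Necessary and sufficient conditions for monotone extensions}

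\noindent\textbf{Motivation.} By Lemma \ref{graphs}, an extension must
contain every null segment between two given points. Null convexity of the
polars and of the target is therefore unavoidable. We now show that null
segments are also enough to build the whole extension.

\begin{proposition}\label{coning}
Let $(Z,g,\pi)$ be a curved dual system satisfying \emph{(\ref{N})}, and let
$M$ be a monotone graph that is coercive at $w\notin M$. Put
$\Omega=M\setminus w^+$, and let $\partial\Omega$ be its boundary in $M$.
Then
\[
M':=(M\cap w^+)\cup\bigcup_{a\in\partial\Omega}[a,w]
\]
is a monotone graph containing $w$, and all the segments $[a,w]$ are null.
Moreover, $M'$ is coercive at every point at which $M$ is.
\end{proposition}

\begin{proof}
Write $M=m(\R^p)$. The set $O=\pi(\Omega)$ is open and bounded. It contains
$\pi w$, because $m(\pi w)\neq w$. So $\partial\Omega=m(\partial O)$ is
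compact and non-empty, and $c_w=0$ on it. The set
$\Lambda=\bigcup_{a\in\partial\Omega}[a,w]$ is thus a compact union of null
segments, and it contains $w$.

We first prove that $M'$ is monotone. Let $E=M\cap w^+$. For
$a\in\partial\Omega$, let $a'$ be the last point of $M$ on the segment from
$a$ to $w$. Then $a'\neq w$, and $[a,a']\subset E$ by Lemma \ref{graphs}(i).
Hence $M'$ is the union of $E$ and the segments $[a',w]$.

By Lemma \ref{graphs}(ii), $E$ is connected. It lies in $\{a',w\}^+$, misses
$(a',w)$, and contains the point $a'$ of $[a',w]^+$. Proposition \ref{prop}
yields
\begin{equation}\label{E}
E\subset[a',w]^+\qquad(a\in\partial\Omega).
\end{equation}
Next compare two segments $[a',w]$ and $[b',w]$. If $[b',w]$ meets $(a',w)$,
both lie on one null line, and $c$ vanishes between their points. Otherwise,
(\ref{E}) for $b$ shows that $a'\in[b',w]^+$. So $[b',w]$ is a connected
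subset of $\{a',w\}^+$ that misses $(a',w)$ and contains $w\in[a',w]^+$.
Proposition \ref{prop} gives $[b',w]\subset[a',w]^+$. Therefore $M'$ is
monotone.

Now suppose that $s_0\notin\pi(M')$. Then $s_0\in O\setminus\pi(\Lambda)$.
The homotopy
\[
H(s,\lambda)=\pi\big(\exp_w(\lambda\log_wm(s))\big),\qquad
s\in\overline O,\ 0\le\lambda\le1,
\]
maps $\partial O\times[0,1]$ into $\pi(\Lambda)$. It joins the constant map
$\pi w\neq s_0$ to the identity. The Brouwer degrees of these maps on $O$ at
$s_0$ are $0$ and $1$, a contradiction.

Thus $\pi:M'\to\R^p$ is a continuous bijection. It is proper, since $E$ is
closed in $M$ and $\Lambda$ is compact. Hence it is a homeomorphism. The last
assertion holds because $M'\subset M\cup\Lambda$.
\end{proof}

\subsection{The global case}

\begin{theorem}\label{target}
Let $(Z,g,\pi)$ be a proper curved dual system satisfying \emph{(\ref{N})},
and let $S\subset Z$ be closed.

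\smallskip\emph{(i)} Assume that $S$ is null convex, that $G\subset S$ is
monotone, and that $S$ contains a monotone graph that is coercive at every
point of $G$. Then there is a monotone graph $M$ with $G\subset M\subset S$.
Moreover, for every bounded continuous $\Phi:S\to\R^p$,
\[
G^+\cap\{z\in S\mid\pi z=\Phi(z)\}\neq\emptyset .
\]

\emph{(ii)} Assume that $S$ contains a coercive monotone graph. Then every
monotone subset of $S$ extends to a monotone graph inside $S$ if and only if
$S$ is null convex.
\end{theorem}

\begin{proof}
(i) If $G$ is empty, let $M$ be the given graph. Otherwise fix $w_0\in G$,
and let $F\subset G$ be finite with $w_0\in F$. Start from the given graph and
add the points of $F$ one at a time by Proposition \ref{coning}. Each step
stays in $S$, by null convexity. Each step keeps the points added earlier,
because they are monotonically related to the new one. We obtain a monotone
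graph $m_F(\R^p)\subset S$ that contains $F$.

The net $(m_F)$ lies in the compact product
$\prod_{s\in\R^p}\big(S\cap w_0^+\cap\pi^{-1}(s)\big)$. Let $m$ be a cluster
point. Then $M=m(\R^p)$ is monotone, $G\subset M\subset S$, and
$\pi(M)=\R^p$. Since the system is proper, $M$ is a graph. By Brouwer's
theorem, the bounded continuous map $\Phi\circ m$ has a fixed point $s$. The
point $z=m(s)$ belongs to $G^+\cap S$ and satisfies $\pi z=\Phi(z)$.

(ii) Sufficiency is contained in (i). For necessity, extend the two endpoints
of a null segment and apply Lemma \ref{graphs}(i).
\end{proof}

The following is our main result.

\begin{theorem}\label{main}
Let $(Z,g,\pi)$ be a proper curved dual system that contains a coercive
monotone graph. The following are equivalent.

\smallskip\emph{(i)} The curvature is nonnegative on totally null planes,
that is, \emph{(\ref{N})} holds.

\smallskip\emph{(ii) (Debrunner--Flor)} For every monotone $G\subset Z$ and
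every bounded continuous $\Phi:Z\to\R^p$, the set $G^+$ meets the target
$\{z\mid\pi z=\Phi(z)\}$.

\smallskip\emph{(iii) (Minty)} Every maximal monotone set $M$ satisfies
$\pi(M)=\R^p$.

\smallskip\emph{(iv) (Kirszbraun)} Every monotone set is contained in a
monotone graph.

\smallskip\emph{(v)} Every monotone set of at most three points is contained
in a monotone graph.

\smallskip\emph{(vi)} For every $G\subset Z$, monotone or not, $G^+$ is null
convex.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii) is Theorem \ref{target} with $S=Z$. For (ii)
$\Rightarrow$ (iii), take $\Phi$ constant and use $M^+=M$. The implication
(iii) $\Rightarrow$ (iv) follows from Zorn's lemma and properness, and (iv)
$\Rightarrow$ (v) is trivial.

Assume (v). Let $[a,b]$ be null with $a,b\in G^+$, and let $w\in G$. The set
$\{w,a,b\}$ is monotone, so it lies in a monotone graph. That graph contains
$[a,b]$ by Lemma \ref{graphs}(i). Hence $[a,b]\subset w^+$, which proves
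(vi). Finally, (vi) $\Rightarrow$ (i) by Lemma \ref{fail}.
\end{proof}

By Section \ref{classical}, Theorem \ref{main} contains Theorem \ref{LS} and
its converse for $p,q\ge2$. Theorem \ref{target} is informative even for the
flat metric, since null convex sets need not be convex. For example, in
$\R^n\times\R^n$ the set $\{(x,y)\mid h(x,y)\le\langle x,y\rangle\}$ is null
convex for every convex $h$. In terms of selections we obtain the following.

\begin{corollary}
Let $F:\R^p\rightrightarrows\R^q$ have closed graph and bounded range, and
assume that $F$ has a nonexpansive selection on $\R^p$. Every nonexpansive
selection of $F$ on a subset of $\R^p$ extends to one on $\R^p$ if and only
if $\Graph F$ contains the segment between any two of its points
$(s,t),(s',t')$ with $|s-s'|=|t-t'|$.
\end{corollary}

\begin{proof}
Use Theorem \ref{target}(ii) with $g=|ds|^2-|dt|^2$ and $\pi(s,t)=s$. The
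graph of a bounded nonexpansive map is coercive.
\end{proof}

\subsection{The local case}

Let $z_0$ be a point of an arbitrary pseudo-Riemannian manifold. Coordinates
$(s,t)\in\R^p\times\R^q$ centred at $z_0$ are \emph{adapted} if
$g=|ds|^2-|dt|^2$ at $z_0$. For small $r$, the ball
$Z_r=\{|s|^2+|t|^2<r^2\}$ is convex, and $\log_wz=z-w+O(|z-w|^2)$ in it. Write
$z-w=(\Delta s,\Delta t)$. For small $r$ and distinct $w,z\in Z_r$,
\begin{equation}\label{cones}
|\Delta t|\le\tfrac12|\Delta s|\ \Rightarrow\ c(w,z)>0,\qquad
|\Delta t|\ge2|\Delta s|\ \Rightarrow\ c(w,z)<0 .
\end{equation}
The same implications hold for $g$ on tangent vectors. Let $\pi$ be the
coordinate $s$ followed by a diffeomorphism of $\{|s|<r\}$ onto $\R^p$. Then
$(Z_r,g,\pi)$ is a curved dual system. Its weakly spacelike graphs are graphs
of $2$-Lipschitz maps on $\{|s|<r\}$.

The next lemma shows that monotonicity is a necessary condition for solving
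the differential inequality, whatever the curvature.

\begin{lemma}\label{nec}
For small $r$, the part over $\{|s|<r/3\}$ of any weakly spacelike graph in
$Z_r$ is monotone.
\end{lemma}

\begin{proof}
Let $w$ and $z$ lie in that part, and let $s_w$ be the first component of
$w$. Follow the $w$-trajectory backwards from $z$. As the graph is
$2$-Lipschitz, its equation reads $\dot s=s-s_w+O(|s-s_w|^2)$, with a uniform
constant. For small $r$ this gives
$|s(\tau)-s_w|\le e^{3\tau/4}|s(0)-s_w|$ for $\tau\le0$. So $s(\tau)$ stays
in a compact subset of $\{|s|<r\}$ and exists for all $\tau\le0$. Moreover
$e^{-\tau}c_w(z(\tau))=O(e^{\tau/2})\to0$ as $\tau\to-\infty$. By
(\ref{flow}), $c_w(z)\ge0$.
\end{proof}

We say that $g$ has the \emph{local extension property} if, at every point,
in all adapted coordinates and for all small $r$, every monotone subset of
$Z_{r/12}$ lies on a weakly spacelike graph in $Z_r$.

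\begin{theorem}\label{local}
A pseudo-Riemannian metric has the local extension property if and only if it
satisfies \emph{(\ref{N})}. In that case the extending graph can be chosen
monotone.
\end{theorem}

\begin{proof}
Assume (\ref{N}), and let $G\subset Z_{r/12}$ be monotone. By (\ref{cones}),
the disc $\{t=0\}$ is a monotone graph in $Z_r$, and its part with
$|s|\ge r/4$ lies in $G^+$. So it is coercive at every point of $G$. By
repeated use of Proposition \ref{coning}, each finite subset of $G$ lies on a
monotone graph $t=u(s)$ with $u=0$ for $|s|\ge r/4$. These maps $u$ are
$2$-Lipschitz, and hence bounded by $r/2$. By the Arzel\`a--Ascoli theorem
their net has a uniform cluster point. Its graph lies in $Z_r$, is monotone,
and contains $G$.

Suppose that (\ref{N}) fails at $z_0$. Take $w$ and $[a,b]$ in $Z_{r/12}$ as
in Lemma \ref{fail}. The set $\{w,a,b\}$ is monotone. A weakly spacelike
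graph through it would be monotone over $\{|s|<r/3\}$ by Lemma \ref{nec}. It
would then contain $z_0$ by Lemma \ref{graphs}(i). This contradicts
$c(w,z_0)<0$.
\end{proof}

In a dual system, the change of sign $y\mapsto-y$ exchanges monotone and
dissipative sets, so both kinds can be extended. This symmetry characterizes
the classical setting up to a conformal factor.

\begin{corollary}\label{flat}
Let $p,q\ge2$. Both $g$ and $-g$ have the local extension property if and
only if $g$ is locally conformally flat.
\end{corollary}

\begin{proof}
By Theorem \ref{local}, both have the property exactly when $R(x,y,y,x)$
vanishes on all totally null planes. This is equivalent to the vanishing of
the Weyl tensor; results of this type go back to \cite{DN}, and we recall a
short argument. The algebraic Weyl tensors form an irreducible
$O(p,q)$-module \cite[1.114]{Be}. Those that vanish on all totally null planes
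form a submodule. It is a proper submodule: it omits the Weyl part of
$\omega\otimes\omega$, where $\omega$ is a decomposable $2$-form that is
nonzero on some totally null plane. Hence it is zero. Since $p+q\ge4$, the
Weyl--Schouten theorem completes the proof.
\end{proof}

\section{The Debrunner--Flor theorem with a variable modulus}

Let $n\ge2$, and let $x\mapsto A_x$ be a smooth field of symmetric bilinear
forms on $\R^n$. No sign or growth condition is imposed on $A$. Put
\begin{equation}\label{cA}
c_A\big((x,y),(x',y')\big)=\langle x-x',y-y'\rangle
-\int_0^1A_{x'+t(x-x')}(x-x',x-x')\,dt .
\end{equation}
In this section, \emph{$A$-monotone} sets and the polars $G^+$ are defined by
$c_A$. A $C^1$ map $T:\R^n\to\R^n$ has an $A$-monotone graph exactly when
$\langle DT(x)\xi,\xi\rangle\ge A_x(\xi,\xi)$ for all $x$ and $\xi$.

\begin{theorem}\label{modulus}
The following are equivalent.

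\smallskip\emph{(i)} For every non-empty compact convex $K\subset\R^n$, every
$A$-monotone $G\subset K\times\R^n$ and every continuous $\varphi:K\to\R^n$,
we have $G^+\cap\Graph\varphi\neq\emptyset$.

\smallskip\emph{(ii)} At every point, and for all $\xi,\zeta\in\R^n$,
\begin{equation}\label{SV}
\partial_\xi^2A(\zeta,\zeta)+\partial_\zeta^2A(\xi,\xi)
-2\,\partial_\xi\partial_\zeta A(\xi,\zeta)\ge0 .
\end{equation}

In particular, for $A_x=\mu(x)\langle\cdot,\cdot\rangle$, statement
\emph{(i)} holds if and only if $\mu$ is subharmonic on every affine plane.
\end{theorem}

\begin{proof}
Give $Z=\R^n\times\R^n$ the metric $g=2\,dx\cdot dy-2A_x(dx,dx)$, of
signature $(n,n)$. The geodesic equations say that $\ddot x=0$ and that
$\ddot y$ is a smooth function of $(x,\dot x)$. So
$\exp_{(x,y)}(\xi,\eta)=(x+\xi,\,y+\eta+b(x,\xi))$ with $b$ smooth, and $Z$
is convex. Integrating the constant $\frac12g(\dot z,\dot z)$ along a
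geodesic shows that the coupling is $c_A$.

The Christoffel symbols take values in the totally null space
$\{0\}\times\R^n$. By (\ref{curv}), the curvature on two vectors with first
components $\xi,\zeta$ is the left side of (\ref{SV}). The subspace
$\{(\xi,A_x\xi)\mid\xi\in\R^n\}$ is totally null. Hence (\ref{N}) is
equivalent to (ii).

Choose a smooth $\psi$ with $D^2\psi(x)\ge(1+\|A_x\|)I$. A convex, rapidly
increasing function of $|x|^2$ will do. Put $\pi(x,y)=y+\nabla\psi(x)$. Then
$g$ is negative definite on $\ker d\pi$. For $z=(x,y)$ and $z'=(x',y')$,
\[
c_A(z,z')\le\langle x-x',\pi z-\pi z'\rangle-|x-x'|^2 .
\]
So $c_A(z,z')\ge0$ implies $|x-x'|\le|\pi z-\pi z'|$. It follows that
$(Z,g,\pi)$ is a proper curved dual system.

For a non-empty closed convex $D\subset\R^n$ with normal cone $N_D$, put
\[
M_D=\{(x,\nabla\psi(x)+\nu)\mid x\in D,\ \nu\in N_D(x)\}.
\]
This set is $A$-monotone. Minimizing $2\psi-\langle s,\cdot\rangle$ over $D$
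shows that $\pi(M_D)$ contains every $s$, so $M_D$ is a graph. If $D$
contains the closed ball of radius $\epsilon$ about $x'$, then for
$z=(x,\nabla\psi(x)+\nu)\in M_D$,
\[
c_A(z,z')\ge|x-x'|^2+\langle x-x',\nabla\psi(x')-y'\rangle+\epsilon|\nu| .
\]
Thus $M_D$ is coercive at every point of $(\operatorname{int}D)\times\R^n$.
In particular $M_{\R^n}$ is coercive.

Assume (ii), and let $K,G,\varphi$ be as in (i). Extend $\varphi$
continuously to $\R^n$, and let $D$ be the closed $\epsilon$-neighbourhood of
$K$. The set $S=D\times\R^n$ is null convex because $\ddot x=0$. Apply Theorem
\ref{target}(i) with the graph $M_D$ and with
$\Phi(x,y)=\varphi(x)+\nabla\psi(x)$. We get $x_\epsilon\in D$ with
$(x_\epsilon,\varphi(x_\epsilon))\in G^+$. A cluster point as
$\epsilon\downarrow0$ proves (i).

Assume (i), and take $\varphi=s-\nabla\psi$. Then $G^+$ meets $\pi^{-1}(s)$
for every finite $A$-monotone $G$. By properness and the finite intersection
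property, the same holds for every $A$-monotone $G$. This gives statement
(iii) of Theorem \ref{main}, and hence (\ref{N}).

The left side of (\ref{SV}) depends only on $\xi\wedge\zeta$, so it suffices
to test orthonormal pairs. For $A=\mu\langle\cdot,\cdot\rangle$ it then
equals $\partial_\xi^2\mu+\partial_\zeta^2\mu$.
\end{proof}

The case $A=0$ is Theorem \ref{DF}. The sufficiency part passes to arbitrary
dual systems, under a semicontinuity hypothesis of the type used in
\cite{Vo}.

\begin{corollary}\label{dual}
Let $(X,Y,\langle\cdot,\cdot\rangle)$ be a dual system with $\dim X\ge2$. Let
$A$ be a field of symmetric bilinear forms on $X$ whose restriction to every
finite-dimensional subspace is smooth and satisfies \emph{(\ref{SV})}. Let
$K\subset X$ be convex, let $G\subset K\times Y$ be non-empty and
$A$-monotone, and let $\varphi:K\to(Y,\sigma(Y,X))$ be continuous on every
polytope in $K$. Assume that $K$ is compact in a topology for which
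$x\mapsto c_A((x,\varphi(x)),w)$ is upper semicontinuous for each $w\in G$.
Then $G^+\cap\Graph\varphi\neq\emptyset$.
\end{corollary}

\begin{proof}
By compactness we may assume that $G=\{(x_i,y_i)\}$ is finite. Take a
subspace $E\subset X$ of finite dimension at least $2$ that contains the
$x_i$. Restrict the $y_i$ and the values of $\varphi$ to $E$, and apply
Theorem \ref{modulus} to the convex hull of the $x_i$.
\end{proof}

\begin{example}[A sharp threshold]
On $\R^2$ let $\mu(x)=x_1^2-\alpha x_2^2$. By Theorem \ref{modulus}, the
Debrunner--Flor theorem holds for this modulus exactly when $\alpha\le1$.

The obstruction for $\alpha>1$ can be seen directly. Let $a_1,a_2,a_3$ be
unit vectors with sum $0$. Solving three independent linear equations, choose
$z_i=(a_i,y_i)$ with $c_A(z_i,z_j)=0$ for all $i,j$. Put
$\Sigma=\sum_i\mu(a_i)=\frac32(1-\alpha)$. The means of $\mu$ over the three
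sides of the triangle add up to $\Sigma/2$. Summing the equations therefore
gives $\sum_i\langle a_i,y_i\rangle=\Sigma/2$. For every $y\in\R^2$,
\[
\sum_ic_A\big((0,y),z_i\big)=\frac\Sigma2-\frac\Sigma3=\frac{1-\alpha}4 .
\]
So for $\alpha>1$ no value at the centre of the triangle is compatible with
the values at its vertices.
\end{example}

\section{A criterion for variable Lipschitz bounds}

Let $p,q\ge2$, let $L>0$ be smooth on an open subset of $\R^p\times\R^q$, and
put $g=L^2|ds|^2-|dt|^2$. The graph of a Lipschitz map $u$ is weakly
spacelike exactly when
\begin{equation}\label{Lip}
\|Du(s)\|\le L(s,u(s))\quad\text{almost everywhere},
\end{equation}
where $\|\cdot\|$ is the operator norm. Adapted coordinates are obtained by a
translation and a rescaling of $s$. By Lemma \ref{nec}, local data for
(\ref{Lip}) must satisfy the two-point condition $c\ge0$. The local extension
property says that this condition is also sufficient.

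\begin{theorem}\label{lip}
Put $\ell=\log L$. The local extension property holds for \emph{(\ref{Lip})}
if and only if, at every point and for all orthonormal pairs
$e_1,e_2\in\R^p$ and $f_1,f_2\in\R^q$,
\begin{equation}\label{crit}
\sum_{i=1}^2D^2\ell(v_i,v_i)+L^{-2}|(\nabla_s\ell)^\perp|^2
-|(\nabla_t\ell)^\perp|^2\le0,\qquad v_i=(e_i/L,f_i).
\end{equation}
Here the derivatives are Euclidean, and $\perp$ denotes the component
orthogonal to $e_1,e_2$, respectively to $f_1,f_2$. For $p=q=2$ the condition
is
\[
\Delta_s\ell+2L\,\|D_sD_t\ell\|_1+L^2\Delta_t\ell\le0,
\]
where $\|\cdot\|_1$ is the sum of the singular values.
\end{theorem}

\begin{proof}
The totally null planes are exactly the planes $\lin\{v_1,v_2\}$. By Theorem
\ref{local}, it suffices to show that $R(v_1,v_2,v_2,v_1)$ is the negative of
the left side of (\ref{crit}). After rescaling $s$, we may assume that $L=1$
at the point considered. For the constant fields $v_i=e_i+f_i$ we have
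$g(v_i,v_j)=(e^{2\ell}-1)\delta_{ij}$. Write $\ell_i=\partial_{v_i}\ell$, and
let $\nabla\ell=(\nabla_s\ell,-\nabla_t\ell)$ be the $g$-gradient at the
point. There
\[
\Gamma(v_1,v_2)=\ell_1e_2+\ell_2e_1,\qquad
\Gamma(v_i,v_i)=2\ell_ie_i-\nabla\ell .
\]
Formula (\ref{curv}) gives
\[
R(v_1,v_2,v_2,v_1)=-\sum_iD^2\ell(v_i,v_i)
+\sum_i\ell_i(2\partial_{e_i}\ell-\ell_i)-|\nabla_s\ell|^2+|\nabla_t\ell|^2 .
\]
Since
$\ell_i(2\partial_{e_i}\ell-\ell_i)=(\partial_{e_i}\ell)^2-(\partial_{f_i}\ell)^2$,
this is the required expression. When $p=q=2$ the orthogonal components
vanish, and the maximum of $\sum_i\partial_{e_i}\partial_{f_i}\ell$ over
orthonormal bases is $\|D_sD_t\ell\|_1$.
\end{proof}

\begin{remark}
If $p=q=2$ and $L(s,t)=\lambda_1(s)/\lambda_2(t)$, the mixed term vanishes.
The criterion then says that the curvature of $\lambda_1^2|ds|^2$ is at least
that of $\lambda_2^2|dt|^2$, as in \cite{LS}. For general $L$ the mixed term
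is nonnegative, so it always works against extension.
\end{remark}

\end{document}
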